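# The Infinite Push Without Covering Numbers: Sharp Generalization Bounds at the Absolute Top of the List

Claude

*Autonomous unpublished manuscript*

## Abstract

The Infinite Push of Agarwal (2011) learns a kernel ranking function that places many positives above every negative. Its generalization bound multiplies an $l_\infty$ covering number by a term measuring how rarely a negative scores near the top. We show that for kernel classes the covering number can be removed, because the probability of scoring near the top already limits the capacity of the class on the negatives. For every prescribed lower bound on this probability, our result determines the worst-case number of negatives needed, up to one logarithmic factor and a constant factor in the margin.

When the probability of scoring within $u$ of the top is at least of order $u^\alpha$, we obtain the exact dimension-free rate for every $\alpha\ne\sqrt2$. Its exponent in the number of negatives is $\frac{\alpha+2}{\alpha(\alpha+4)}$ for $\alpha>\sqrt2$ and $\frac{\alpha+1}{\alpha(2\alpha+1)}$ for $\alpha<\sqrt2$. This always exceeds the exponent $\frac1{\alpha+2}$ obtained from the optimal margin bound for classification. We also correct and sharpen the original bound for arbitrary function classes.

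**Keywords:** Bipartite ranking; Infinite Push; generalization bounds; kernel methods; random convex hulls.

## 1 Introduction

In document retrieval and drug screening, only the first few items of a ranked list are examined. Rudin's P-Norm Push [15] accounts for this by penalizing highly ranked negatives. Agarwal's Infinite Push [1] treats the limiting case, where the risk is the fraction of positives ranked below the highest negative. This risk involves a supremum over the negative distribution, so a generalization bound must show that the training negatives come near that supremum for all ranking functions at once.

Theorem 5.1 of [1] approaches this through a union bound over an $l_\infty$ cover. Such a cover can be infinite even for a bounded kernel. Li, Jin and Zhou [11] obtained a dimension-free guarantee for a weaker risk, in which a positive need only outrank most negatives. For the original risk, the best dimension-free guarantee we know follows from margin bounds for classification [2, 7], whose tight form is due to Larsen and Schalburg [10].

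The underlying geometric problem is to approximate the convex hull of a support by the convex hull of a sample. Dümbgen and Walther [6] and Brunel [5] studied this in $\mathbb R^d$. Brunel uses the same tail condition as we do, with bounds that grow with $d$. Blum, Har-Peled and Raichel [3] give dimension-free approximations when the points can be chosen by an algorithm.

The generalization bounds above treat the capacity of the class separately from the mass near the top. In this paper we show that the second controls the first, and we determine by how much. Our contributions are the following:

- We show that Theorem 5.1 of [1] needs a correction to its margin parameter. We prove a corrected version with a smaller covering number and without its factor $2n$.
- For kernel classes, we prove a bound in which the mass near the top replaces the covering number. The term for the negatives is then free of the dimension, the kernel and the radius of the data.
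- We prove a nearly matching lower bound for every prescribed tail behavior.
- For polynomial tails we find the exact rate, which changes form at $\alpha=\sqrt2$. For every $\alpha$, it improves by a power of the sample size on the rate that follows from [10].

Section 2 fixes notation, and Section 3 treats arbitrary classes. Section 4 gives the main bound, Section 5 the lower bound, and Section 6 the exact rates. Section 7 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries

A sample $S=(S_+,S_-)$ consists of $m$ positives $x_i^+\sim\mathcal D_+$ and $n$ negatives $x_j^-\sim\mathcal D_-$, all independent. Write $\mathcal D=(\mathcal D_+,\mathcal D_-)$. Following [1], let
$$\ell_\gamma(f,x^+,x^-)=\mathbf 1_{(f(x^+)-f(x^-)<\gamma)},\qquad \ell_\gamma(f,\mathcal D_+,x^-)=\mathbf E_{x^+}\ell_\gamma(f,x^+,x^-),$$
$$R^\gamma_\infty(f;\mathcal D)=\sup_{x^-\in\operatorname{supp}(\mathcal D_-)}\ell_\gamma(f,\mathcal D_+,x^-),\qquad R^\gamma_\infty(f;S)=\max_j\frac1m\sum_{i=1}^m\ell_\gamma(f,x_i^+,x_j^-).$$
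The risk of interest is $R_\infty=R^0_\infty$. Replacing $\ell_\gamma$ by the hinge loss $(1-f(x^+)+f(x^-))_+$ defines $R_\infty^{\mathrm H}$, whose regularized empirical version the Infinite Push minimizes.

Let $\mathcal N(\mathcal F,r)$ be the least number of $l_\infty$ balls of radius $r$, centered in $\mathcal F$, that cover $\mathcal F$. Logarithms are natural unless a base is shown. Probabilities are outer probabilities where necessary.

Except in Section 3, $\mathcal F$ is the unit ball of a separable reproducing kernel Hilbert space $\mathcal H$. The regularizer confines the Infinite Push to a ball, and rescaling the feature map makes its radius 1. We identify instances with their feature vectors, so that $f(x)=\langle f,x\rangle$. We assume that positives have norm at most $\kappa$, and that the support $T\subset\mathcal H$ of $\mathcal D_-$ is bounded. Put
$$M(f)=\sup_{x\in T}f(x),\qquad \Delta=\sup_{f\in\mathcal F}\Big(M(f)-\max_j f(x_j^-)\Big).$$
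Thus $\Delta$ is the Hausdorff distance between the convex hulls of $T$ and $S_-$.

The *tail profile* of the negatives is
$$p(u)=\inf_{f\in\mathcal F}\mathbf P_{x^-}\big[f(x^-)\ge M(f)-u\big],\qquad u>0. \tag{2.1}$$
For example, the uniform distribution on the unit ball of $\mathbb R^d$ has $p(u)$ of order $u^{(d+1)/2}$ as $u\to0$.

Finally, a set is *$(d,\rho)$-flat* if it lies within distance $\rho$ of a linear subspace of dimension at most $d$.

## 3 The Covering Number Bound Revisited

The bound of [1] measures mass near the top by
$$\delta_{\mathcal D}(f,\gamma,\epsilon)=\mathbf P_{x^-}\big[\ell_\gamma(f,\mathcal D_+,x^-)<R_\infty^\gamma(f;\mathcal D)-\epsilon\big].$$
It asserts that the probability that some $f\in\mathcal F$ has $R_\infty(f;\mathcal D)>R^\gamma_\infty(f;S)+\epsilon$ is at most
$$\mathcal N\Big(\mathcal F,\frac{\epsilon\gamma}8\Big)\Big(2n\,e^{-m\epsilon^2/8}+\sup_{f\in\mathcal F}\delta_{\mathcal D}(f,\gamma,\epsilon/4)^n\Big). \tag{3.2}$$

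The estimate for a fixed $f$ in [1] is correct. Passing to a cover uses up some margin, however, and (3.2) leaves no room for this.

For a counterexample, take $n\ge2$, $\epsilon=1/2$ and a single positive point $x^+$. Let $\mathcal D_-$ give mass $1/(2n)$ to a point $z$ and spread the rest evenly over $\{1,\dots,2n\}$. For each $A\subset\{1,\dots,2n\}$ with $|A|\le n$, define
$$f_A(x^+)=0,\qquad f_A(z)=1,\qquad f_A(i)=-\gamma+\tfrac{\gamma}{32}\mathbf 1_{(i\notin A)}.$$
The covering number in (3.2) is 1, and $\delta_{\mathcal D}(f_A,\gamma,\epsilon/4)=\mathcal D_-(A)\le1/2$. Hence (3.2) is below $1/2$ for large $m$. But with probability at least $1/2$ the sample misses $z$. Taking $A$ to be the set of sampled negatives then gives $R_\infty(f_A;\mathcal D)=1$ and $R_\infty^\gamma(f_A;S)=0$.

Evaluating $\delta_{\mathcal D}$ at margin $\gamma/2$ repairs the statement, and the other factors can be improved at the same time.

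**Theorem 3.1 (Arbitrary classes).** *For any class $\mathcal F$ of real-valued functions and any $\epsilon,\gamma>0$,*
$$\mathbf P_S\big[\exists f\in\mathcal F:R_\infty(f;\mathcal D)>R^\gamma_\infty(f;S)+\epsilon\big]\le\mathcal N\Big(\mathcal F,\frac\gamma4\Big)\Big(e^{-9m\epsilon^2/8}+\sup_{f\in\mathcal F}\delta_{\mathcal D}(f,\gamma/2,\epsilon/4)^n\Big).$$

*Proof.* If $\|f-g\|_\infty\le\gamma/4$, then $\ell_0(f,\cdot,\cdot)\le\ell_{\gamma/2}(g,\cdot,\cdot)\le\ell_\gamma(f,\cdot,\cdot)$. So the event implies $R_\infty^{\gamma/2}(g;\mathcal D)>R_\infty^{\gamma/2}(g;S)+\epsilon$ for some center $g$ of the cover.

Fix $g$. Except with probability $\delta_{\mathcal D}(g,\gamma/2,\epsilon/4)^n$, some $j$ satisfies $\ell_{\gamma/2}(g,\mathcal D_+,x_j^-)\ge R_\infty^{\gamma/2}(g;\mathcal D)-\epsilon/4$. The first such negative is independent of $S_+$. By Hoeffding's inequality, its empirical loss falls more than $3\epsilon/4$ below its expected loss with probability at most $e^{-9m\epsilon^2/8}$. A union bound over the centers finishes the proof. □

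## 4 A Generalization Bound Without Covering Numbers

For kernel classes we use $p$ in place of $1-\sup_f\delta_{\mathcal D}$. The two serve the same purpose: a negative with $f(x^-)\ge M(f)-\gamma$ satisfies $\ell_\gamma(f,\mathcal D_+,x^-)\ge R_\infty(f;\mathcal D)$, whatever $\mathcal D_+$ is. If all scores lie in $[-\frac12,\frac12]$, the hinge-loss analogue of $1-\sup_f\delta_{\mathcal D}$ at accuracy $\epsilon$ is exactly $p(\epsilon)$. For the loss $\ell_\gamma$ the parameters differ, and Theorem 3.1 can benefit from a favorable $\mathcal D_+$ that $p$ ignores.

Define
$$Q(u,\gamma)=\inf\Big\{\frac{ud}{\gamma}+\frac{u^2\rho^2}{\gamma^4}\ :\ T\text{ is }(d,\rho)\text{-flat}\Big\}.$$

**Theorem 4.1 (Generalization bound).** *There are absolute constants $C,c>0$ with the following property. Let $\epsilon,\gamma>0$ and $0<u\le\gamma/400$, with $p(u)>0$. Then*
$$\mathbf P_S\Big[\exists f\in\mathcal F:R_\infty(f;\mathcal D)>R^\gamma_\infty(f;S)+\epsilon+\frac{8\kappa}{\gamma\sqrt m}\Big]\le e^{-2m\epsilon^2}+\mathbf P[\Delta>\gamma/2], \tag{4.3}$$
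*where*
$$\mathbf P[\Delta>\gamma/2]\le\Big(\frac2{p(u)}\Big)^{C}\exp\big(C\,Q(u,\gamma)-c\,n\,p(u)\big). \tag{4.4}$$
*Moreover,*
$$Q(u,\gamma)\le4\inf_{v>0}\Big(\frac{u}{\gamma\,p(v)}+\frac{u^2v^2}{\gamma^4}\Big), \tag{4.5}$$
$$Q(u,\gamma)\le\frac{5u}{\gamma}\log_2\big(2\mathcal N(\mathcal F,\gamma)\big). \tag{4.6}$$

By (4.5), the term for the negatives depends only on the tail profile. Taking $v=u$ shows that $O(1/p(u)^2)$ negatives suffice for every kernel and every radius of the data. Other choices of $u$ and $v$ can do much better, as Section 6 shows.

By (4.6), a small covering number still helps, and it enters with an exponent of order $u/\gamma$. In $\mathbb R^d$ we also have $Q\le d$. When $p(u)\gtrsim u^\alpha$, this gives $\Delta=O(((d+\log n)/n)^{1/\alpha})$, compared with $O((d\log n/n)^{1/\alpha})$ in [5, Theorem 1].

The proof, given in Appendix A, has three steps.

1. If every score is near its supremum with probability $p$, then no function in the class has a tall, narrow spike. This forces $T$ to be close to a subspace of dimension $4/p$.
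2. Applying the same reasoning to small perturbations of a fixed $f$ yields a set of high-scoring negatives that is either much flatter than $T$ or much heavier than $p$.
3. If samples often miss the top, we add together the offending functions from up to $\lceil\gamma/u\rceil$ independent samples. Their shortfalls from the top are nonnegative, so the sum has a large shortfall on all the samples at once. Uniform convergence on the set from step 2 makes this unlikely.

## 5 Optimality for Every Tail Profile

For a nondecreasing function $\pi:(0,\infty)\to(0,\frac12]$, define
$$n^*(\gamma;\pi)=\inf_{0<u\le\gamma,\ v>0}\ \frac1{\pi(u)}\Big(\frac u{\gamma\,\pi(v)}+\frac{u^2v^2}{\gamma^4}+\log\frac2{\pi(u)}\Big). \tag{5.7}$$

**Theorem 5.1 (Number of negatives).** *There are absolute constants $C',n_0$ such that the following hold for every such $\pi$ and every $\gamma>0$.*

*(a) If $p\ge\pi$ and $n\ge C'n^*(\gamma;\pi)$, then at margin $400\gamma$ the right side of (4.3) is at most $e^{-2m\epsilon^2}+1/100$.*

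*(b) If $n\ge n_0$ and $C'n\log n\le n^*(\gamma;\pi)$, there is a finitely supported $\mathcal D$ in $\mathcal H=l_2$, with $p\ge\pi$ and $\kappa=\gamma$, such that for every $m$,*
$$\mathbf P_S\big[\exists f\in\mathcal F:\ R_\infty(f;\mathcal D)=1\ \text{ and }\ R_\infty^{\gamma/32}(f;S)=0\big]\ge1-2n^{-1/20}.$$

No regularity of $\pi$ is assumed. The distribution in (b) is supported on the vertices of a polytope and on segments between them. Some vertices are too rare to be sampled, and the points on the segments supply the mass that $\pi$ requires near those vertices. A function in $\mathcal F$ can then score an unseen vertex highly while lowering the nearby points that were sampled. Details are in Appendix B.

## 6 Exact Rates for Polynomial Tails

Fix $\alpha>0$ and $0<a\le1/2$. Let $\mathcal P_{\alpha,a}$ consist of all $\mathcal D$ supported in the unit ball of $l_2$ with $p(u)\ge au^\alpha$ for $0<u\le1$. This is the condition of [5] with no restriction on the dimension. Define
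$$r_\alpha(n)=\begin{cases}n^{-\frac{\alpha+2}{\alpha(\alpha+4)}},&\alpha\ge\sqrt2,\\[4pt] n^{-\frac{\alpha+1}{\alpha(2\alpha+1)}}\,(\log n)^{\frac{2-\alpha^2}{2\alpha(2\alpha+1)}},&\alpha<\sqrt2.\end{cases} \tag{6.8}$$

**Theorem 6.1 (Exact rates).** *Let $\alpha\ne\sqrt2$. The following hold for all $m\ge1$ and all sufficiently large $n$, with constants depending only on $\alpha$ and $a$.*

*(a) At margin $\gamma=C_{\alpha,a}r_\alpha(n)$, the right side of (4.3) is at most $e^{-2m\epsilon^2}+1/n$ for every $\mathcal D\in\mathcal P_{\alpha,a}$.*

*(b) At margin $\gamma=c_{\alpha,a}r_\alpha(n)$, there is $\mathcal D\in\mathcal P_{\alpha,a}$ such that, with probability at least $1-2n^{-1/20}$, some $f\in\mathcal F$ has $R_\infty(f;\mathcal D)=1$ and $R_\infty^\gamma(f;S)=0$.*

*(c) The Infinite Push objective satisfies*
$$\sup_{\mathcal D\in\mathcal P_{\alpha,a}}\mathbf E_S\sup_{f\in\mathcal F}\big(R_\infty^{\mathrm H}(f;\mathcal D)-R_\infty^{\mathrm H}(f;S)\big)=\Theta\big(m^{-1/2}+r_\alpha(n)\big).$$

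*For $\alpha=\sqrt2$, the upper bounds hold as stated, and the lower bounds hold with $r_\alpha(n)/\sqrt{\log n}$ in place of $r_\alpha(n)$.*

The change at $\sqrt2$ comes from the choice of $u$ in (5.7). After optimizing over $v$, the first two terms contribute a multiple of $u^{(\alpha^2-2)/(\alpha+2)}$. For $\alpha>\sqrt2$ this multiple appears in the denominator, so the best choice is $u=\gamma$. For $\alpha<\sqrt2$ the same denominator grows as $u$ decreases, so one lowers $u$ until the logarithmic term takes over. Appendix C gives the calculation.

For comparison, the main theorem of [10] implies the following for data in the unit ball. At any fixed confidence, a unit-norm halfspace with margin more than $\gamma\in[n^{-1/2},1]$ on all $n$ examples has error $O(\log(e\gamma^2n)/(\gamma^2n))$. If $\Delta>2\gamma$, the negatives avoid some halfspace $\{f\ge M(f)-\gamma\}$ with margin more than $\gamma$, and this halfspace has mass at least $p(\gamma)$. Adding a constant feature for the threshold, one obtains $\Delta=O((\log n/n)^{1/(\alpha+2)})$.

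That bound is tight for classification. It is not tight here, because it uses the tail condition for only one function. Table 1 compares the exponents.

**Table 1:** Exponents $b$ in the rate $n^{-b}$, ignoring logarithms. Larger is better.

| Bound | Dimension-free | $\alpha=1/2$ | $\alpha=1$ | $\alpha=2$ | $\alpha=4$ |
|---|---|---|---|---|---|
| Fixed dimension [5] | no | 2 | 1 | 1/2 | 1/4 |
| Via the margin bound [10] | yes | 2/5 | 1/3 | 1/4 | 1/6 |
| Theorem 6.1 (optimal) | yes | **3/2** | **2/3** | **1/3** | **3/16** |

## 7 Conclusion and Open Questions

For kernel ranking functions, the mass near the top of the negative distribution is enough to control generalization on the negatives. Formula (5.7) gives the resulting worst-case sample size, and (6.8) gives the rate for polynomial tails.

Three questions remain. First, we have not closed the logarithmic gaps in Theorem 5.1 and at $\alpha=\sqrt2$, or optimized the constant factor in the margin. Second, our lower bounds concern uniform convergence, the type of guarantee given in [1]. The particular function returned by the algorithm may generalize faster. Third, the proof uses orthogonality throughout, and we do not know the analogue of (5.7) for other regularizers, such as the $l_1$ norm.

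## A Proof of Theorem 4.1

Write $\mu=\mathcal D_-$. We use the following standard facts; see [4, Section 3] and [13, Chapter 4]. Here $P_k$ is the empirical measure of $k$ independent draws $x_i$ from $P$, and the $\zeta_i$ are independent random signs.

- **(F1)** Over a class of sets of VC dimension $D\ge1$, $\mathbf E\sup|P_k-P|=O(\sqrt{D/k})$. Halfspaces with normals in a $d$-dimensional subspace have VC dimension at most $d+1$.
- **(F2)** If $\chi$ is $L$-Lipschitz, then $\mathbf E\sup_g(P-P_k)(\chi\circ g)\le2L\,\mathbf E\sup_g\frac1k\sum_i\zeta_ig(x_i)$. For linear $g$ of norm at most $B$ and points of norm at most $\rho$, the last expectation is at most $B\rho/\sqrt k$.
- **(F3)** For a $[0,1]$-valued class, a one-sided or two-sided uniform deviation exceeds its mean by more than $\epsilon$ with probability at most $e^{-2k\epsilon^2}$.
- **(F4)** A binomial variable $Y$ satisfies $\mathbf P[Y\le\mathbf EY/2]\le e^{-\mathbf EY/8}$, and $\mathbf P[Y\ge y]\le2^{-y}$ for $y\ge6\,\mathbf EY$.

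We also use the familiar splitting of a kernel class into leading eigendirections and a remainder (compare [12]).

- **(F5)** Let a finite measure $\nu$ be concentrated within distance $\rho$ of a finite-dimensional subspace $W$, and let $\sigma>0$. There is $W'\supseteq W$ with $\dim W'\le\dim W+\nu(\mathcal H)\rho^2/\sigma^2$ such that $\int e(x)^2d\nu\le\sigma^2$ for every unit vector $e\perp W'$.

Indeed, the second-moment operator of the projection of $x$ onto $W^\perp$ has trace at most $\nu(\mathcal H)\rho^2$. Add to $W$ its eigenvectors with eigenvalue above $\sigma^2$.

### A.1 The tail profile bounds the dimension

The first lemma is an approximate version of Grothendieck's argument [8] on subspaces where the $L_2$ and $L_\infty$ norms are equivalent.

**Lemma A.1.** *If $p(v)>0$, then $T$ is $(4/p(v),2v)$-flat.*

*Proof.* Put $p=p(v)$, and let $\Sigma$ be the second-moment operator of $\mu$. By homogeneity, $\mu\{g\ge M(g)-v\|g\|\}\ge p$ for every $g\in\mathcal H$. Applying this to $\pm g$ and using Chebyshev's inequality gives
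$$\sup_T|g|\le v\|g\|+\sqrt{\langle g,\Sigma g\rangle/p}. \tag{A.1}$$

Let $V$ be spanned by the orthonormal eigenvectors $e_i$ of $\Sigma$ with eigenvalues $s_i\ge v^2p$. There are finitely many, since $\Sigma$ has finite trace. For a unit vector $g\perp V$, the right side of (A.1) is at most $2v$. So $T$ lies within $2v$ of $V$.

For $g\in V$, the first term in (A.1) is at most the second, so $\sup_Tg^2\le4\langle g,\Sigma g\rangle/p$. Given $x\in T$, take $g=\sum_ie_i(x)e_i/s_i$. Both $g(x)$ and $\langle g,\Sigma g\rangle$ equal $\sum_ie_i(x)^2/s_i$, so this sum is at most $4/p$. Its integral under $\mu$ is $\dim V$. □

This proves (4.5).

To prove (4.6), suppose $N=\mathcal N(\mathcal F,\gamma)$ is finite and put $d=\lfloor\log_2N\rfloor+1$. We claim that $T$ is $(d,2\gamma\sqrt d)$-flat. Otherwise we can choose $x_1,\dots,x_d\in T$, each at distance more than $2\gamma\sqrt d$ from the span of its predecessors. On their span, the map $f\mapsto(f(x_i))_{i\le d}$ multiplies volume by more than $(2\gamma\sqrt d)^d$. The unit ball of the span contains a cube of side $2/\sqrt d$, so its image has volume more than $(4\gamma)^d$. This image is covered by $N$ cubes of side $2\gamma$. Hence $N>2^d$, a contradiction. The claim gives $Q\le ud/\gamma+4u^2d/\gamma^2\le5ud/\gamma$, which proves (4.6).

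Next we combine Lemma A.1 with an $\epsilon$-net argument [9], as used for polytope approximation in [14].

**Lemma A.2.** *If $p=p(u)>0$, there is $Z\subset T$ with $|Z|=O(p^{-3})$ such that $\max_Zf\ge M(f)-5u$ for all $f\in\mathcal F$.*

*Proof.* Take the subspace $V$ of Lemma A.1 with $v=u$. By (F1), some set $Z\subset T$ of size $O(p^{-3})$ meets every halfspace that has its normal in $V$ and has mass at least $p$. Let $g$ be the projection of $f$ onto $V$. Some $z\in Z$ has $g(z)\ge M(g)-u$. Since $|f-g|\le2u$ on $T$, we get $f(z)\ge M(f)-5u$. □

### A.2 Flat sets near the top

**Lemma A.3.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $A\subset T$ be a $(d,\rho)$-flat Borel set of mass $q>0$, and let $\nu=\mu(\cdot\mid A)$. Fix $g_0\in\mathcal H$ and $B,\gamma>0$. Draw $N$ independent points from $\mu$, where*
$$Nq\ge C_1(d+1+B^2\rho^2/\gamma^2).$$
*Except with probability $\frac12e^{-c_1Nq}$, the following holds for all $g$ and $t$: if $\|g-g_0\|\le B$ and $\nu\{g\ge t\}\ge1/2$, then some drawn point has $g(x)\ge t-\gamma$.*

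*Proof.* Add $g_0$ to the subspace witnessing flatness, and apply (F5) with $\sigma=\gamma/(32B)$. We obtain a subspace $W$ of dimension at most $d+1+1024B^2\rho^2/\gamma^2$.

Write $g=g'+h$ with $g'\in W$ and $h\perp W$. Since $g_0\in W$, we have $\|h\|\le B$. Let $\chi(s)=\min(1,2|s|/\gamma)$. Then $\int\chi(h)\,d\nu\le2B\sigma/\gamma=1/16$. Thus $\nu\{g\ge t\}\ge1/2$ implies $\nu\{g'\ge t-\gamma/2\}\ge7/16$.

Except with probability $e^{-Nq/8}$, the number $k$ of drawn points in $A$ is at least $Nq/2$. Given $k$, these points are independent with law $\nu$. Consider the uniform deviations of two classes: halfspaces with normals in $W$, and the functions $\chi\circ h$ with $h\perp W$ and $\|h\|\le B$. For the second class we need only the excess of empirical over true means, and $h$ acts on projections of norm at most $\rho$.

By (F1) and (F2), both deviations have mean at most $1/16$ if $C_1$ is large. By (F3), both are at most $1/8$ except with probability $2e^{-k/128}$. In that case at least $5k/16$ points have $g'\ge t-\gamma/2$, and at most $3k/16$ have $|h|\ge\gamma/2$. Some point therefore has $g\ge t-\gamma$.

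The total failure probability is at most $3e^{-Nq/256}$. For large $C_1$, this is at most $\frac12e^{-Nq/512}$. □

For the rest of this subsection and the next, fix $0<u\le\gamma\le\rho_0$ with $p(u)>0$. Suppose that $T$ lies within $\rho_0$ of a subspace $V$ of dimension at most $d_0$. Put
$$p=p(u),\qquad\theta=\frac u\gamma,\qquad K=\theta d_0+\frac{\theta^2\rho_0^2}{\gamma^2}+\log\frac2p.$$

**Lemma A.4.** *For every $f\in\mathcal F$ there are $s\in\{u,\gamma\}$ and a $(d,\rho)$-flat Borel set $A\subset T$ such that*
$$\mu(A)\ge p,\qquad f\ge M(f)-5s\ \text{ on }A,\qquad\frac s\gamma\,d+\frac{\rho^2}{\gamma^2}\le C_2K\,\frac{\mu(A)}p, \tag{A.2}$$
*where $C_2$ is an absolute constant.*

*Proof.* If $\theta\le p$, take $s=u$ and $A=\{x\in T:f(x)\ge M(f)-u\}$. This set is $(4/p,2u)$-flat by Lemma A.1, and $4\theta/p+4\theta^2\le8$. So assume $\theta>p$, and put
$$J=\lceil\log_4(1/\theta)\rceil\le2\log(2/p).$$

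For $g\in\mathcal H$, let $\operatorname{cap}(g)=\{x\in T:g(x)>M(g)-3u\}$. This set has mass at least $p$ when $\|g\|\le2$. For $0\le t\le\gamma/\rho_0\le1$, define
$$\Omega(t)=\bigcup_{\xi\perp V,\ \|\xi\|\le t}\operatorname{cap}(f+\xi).$$
These sets are relatively open in $T$, increase with $t$, and have mass at least $p$. Each $\xi$ in the union satisfies $|\xi|\le\gamma$ on $T$. Hence $f\ge M(f)-5\gamma$ on $\Omega(t)$. On $\Omega(0)$ we have $f\ge M(f)-3u$.

*Step 1: reducing the radius.* Let $\lambda>0$ and $t+\lambda\le\gamma/\rho_0$. Suppose that $\Omega(t+\lambda)$ has mass at most $q$ and lies within $\rho>0$ of a finite-dimensional subspace $W\supseteq V$. Apply (F5) to the restriction of $\mu$ to $\Omega(t+\lambda)$, with $\sigma^2=p\rho^2/16$. The resulting $W'$ has at most $16q/p$ additional dimensions. We claim that
$$\Omega(t)\text{ lies within }\ \frac{6u}\lambda+\frac\rho4\ \text{ of }W'. \tag{A.3}$$

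Let $x\in\operatorname{cap}(g)$, where $g=f+\xi$, $\xi\perp V$ and $\|\xi\|\le t$. Let $e\perp W'$ be a unit vector. Every $y\in\operatorname{cap}(g+\lambda e)$ satisfies
$$g(y)+\lambda e(y)>g(x)+\lambda e(x)-3u>g(y)+\lambda e(x)-6u.$$
So $e(y)>e(x)-6u/\lambda$ on a subset of $\Omega(t+\lambda)$ of mass at least $p$. It follows that $p\,(e(x)-6u/\lambda)_+^2\le p\rho^2/16$. Taking the supremum over $e$ proves (A.3).

*Step 2: iteration.* Consider the sets $\Omega(t+\lambda(1-2^{-i}))$ for $i=J,J-1,\dots,0$. The first lies within $\rho_0$ of $V$. Apply Step 1 from level $i$ to level $i-1$, with increment $\lambda2^{-i}$. The final radius is at most
$$4^{-J}\rho_0+\sum_{i=1}^J4^{-(i-1)}\frac{6u\,2^i}\lambda\le\theta\rho_0+\frac{24u}\lambda\le\frac{25u}\lambda,$$
where we used $\lambda\le\gamma/\rho_0$. Therefore
$$\Omega(t)\text{ is }\Big(d_0+\frac{16J\,\mu(\Omega(t+\lambda))}p,\ \frac{25u}\lambda\Big)\text{-flat}. \tag{A.4}$$

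*Step 3: choosing the set.* For $b\ge0$, let
$$\lambda_b=\frac{2^{-b/2}\gamma}{4\rho_0},\qquad t_b=\sum_{i<b}\lambda_i,\qquad q_b=\mu(\Omega(t_b)).$$
Every $t_b$ is below $\gamma/\rho_0$. By (A.4),
$$\Omega(t_b)\text{ is }\big(d_0+16Jq_{b+1}/p,\ 100\cdot2^{b/2}\theta\rho_0\big)\text{-flat}.$$

If $q_1\le p/\theta$, take $A=\Omega(0)$ and $s=u$. Then
$$\theta d+\rho^2/\gamma^2\le\theta d_0+16J+10^4\theta^2\rho_0^2/\gamma^2=O(K).$$

Otherwise, let $b\ge1$ be the first index with $q_{b+1}\le2q_b$. It exists because all masses are at most 1, and it satisfies $q_b/p\ge2^{b-1}/\theta$. Take $A=\Omega(t_b)$ and $s=\gamma$. Then
$$d+\frac{\rho^2}{\gamma^2}\le\frac{q_b}p\Big(\theta d_0+32J+2\cdot10^4\,\frac{\theta^2\rho_0^2}{\gamma^2}\Big)=O\Big(K\,\frac{q_b}p\Big).$$
In both cases (A.2) holds. □

### A.3 Adding functions from independent samples

**Proposition A.5.** *There are absolute constants $C_3,c_3>0$ such that, for $0<u\le\gamma$ with $p(u)>0$,*
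$$\mathbf P[\Delta>200\gamma]\le\exp\Big(C_3Q(u,\gamma)+C_3\log\frac2{p(u)}-c_3\,n\,p(u)\Big).$$

*Proof.* Take $Z$ from Lemma A.2 and fix $z\in Z$. Define
$$U=\{f\in\mathcal F:f(z)\ge M(f)-5u\},\qquad\varphi_f(x)=f(z)+5u-f(x).$$
The set $U$ is closed and convex, and $\varphi_f$ is affine in $f$. For $f\in U$ and $x\in T$, we have $\varphi_f(x)\ge M(f)-f(x)\ge0$.

Let $E_z$ be the event that some $f\in U$ has $\varphi_f(x_j^-)>200\gamma$ for all $j$. By Lemma A.2, $\{\Delta>200\gamma\}\subset\bigcup_{z\in Z}E_z$. We show that $\beta=\mathbf P[E_z]$ is at most $e^{-c_1np}$ whenever $np\ge C_4K$, for a large absolute constant $C_4$.

Assume $\beta>0$. On $E_z$, choose a witness $f_{S_-}$ by taking the first one in a fixed countable dense subset of $U$. One exists because the defining inequalities are strict, and this choice is measurable. Put
$$\bar f=\mathbf E[f_{S_-}\mid E_z]\in U.$$
Apply Lemma A.4 to the nonrandom function $\bar f$, obtaining $s,A,d,\rho$. Let $q=\mu(A)$, $\nu=\mu(\cdot\mid A)$ and $r=\lceil\gamma/s\rceil\le2\gamma/s$. On $A$ we have $\varphi_{\bar f}\le5s+5u\le10s$.

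Now draw $r$ independent negative samples, each of size $n$. With probability $\beta^r$, all lie in $E_z$. Conditionally on this, their witnesses $f_1,\dots,f_r$ are independent with mean $\bar f$. Put
$$g=\sum_{i=1}^rf_i,\qquad\psi=\sum_{i=1}^r\varphi_{f_i}.$$
Under the conditional law,
$$\mathbf E\|g-r\bar f\|^2\le r,\qquad\mathbf E\int\psi\,d\nu\le10rs\le20\gamma.$$
By Markov's inequality, with conditional probability at least $1/2$ we have both $\|g-r\bar f\|\le2\sqrt r$ and $\int\psi\,d\nu\le80\gamma$. The second inequality gives $\nu\{\psi\le160\gamma\}\ge1/2$.

On the other hand, $\psi>200\gamma$ at all $rn$ drawn points. At each point, the summand from its own sample exceeds $200\gamma$, and the other summands are nonnegative. Since $\psi$ is a constant minus $g$, the pooled sample violates the conclusion of Lemma A.3 with $g_0=r\bar f$, $B=2\sqrt r$ and $N=rn$.

The hypothesis of that lemma holds. Indeed, by (A.2) and $1/r\le s/\gamma$,
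$$C_1\Big(\frac{d+1}r+\frac{4\rho^2}{\gamma^2}\Big)\le C_1\Big(1+4C_2K\frac qp\Big)\le C_4K\frac qp\le nq.$$
Without the conditioning, the pooled sample consists of independent draws from $\mu$. Hence $\frac12\beta^r\le\frac12e^{-c_1rnq}$, which gives $\beta\le e^{-c_1np}$.

For every $n$, it follows that $\beta\le\exp(c_1C_4K-c_1np)$, since this bound is trivial when $np<C_4K$. Sum over the $O(p^{-3})$ points of $Z$. Finally, an arbitrary flatness radius $\rho_0$ may be replaced by $\max(\rho_0,\gamma)$, which increases $K$ by at most 1. Taking the infimum over $(d_0,\rho_0)$ completes the proof. □

### A.4 Completing the proof

Apply Proposition A.5 with $\gamma/400$ in place of $\gamma$. Since $Q(u,\gamma/400)\le400^4Q(u,\gamma)$, this gives (4.4).

For (4.3), let $\chi$ equal 1 on $(-\infty,0]$, equal 0 on $[\gamma/2,\infty)$, and be linear in between. The class $\{f-t:f\in\mathcal F,\ |t|\le\kappa\}$ has Rademacher average at most $2\kappa/\sqrt m$ on the positives. By (F2) and (F3), except with probability $e^{-2m\epsilon^2}$, all such $f$ and $t$ satisfy
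$$\mathbf P_{x^+}[f(x^+)<t]\le\frac1m\sum_{i=1}^m\mathbf 1_{(f(x_i^+)<t+\gamma/2)}+\frac{8\kappa}{\gamma\sqrt m}+\epsilon.$$
The inequality is trivial for $|t|>\kappa$. At $t=M(f)$, its left side is $R_\infty(f;\mathcal D)$. If $\Delta\le\gamma/2$, the average on its right side is at most $R_\infty^\gamma(f;S)$. This proves (4.3). □

## B Proof of Theorem 5.1

Both lower bounds in this paper use the following construction.

**Lemma B.1.** *Let $\pi:(0,\infty)\to(0,\frac12]$ be nondecreasing, let $\gamma>0$, and let $n$ exceed a sufficiently large absolute constant. Put $u_l=2^{-l}\gamma$ and $k_l=n\pi(u_l)$. Let $\Lambda$ be the least $l\ge0$ with $k_l\le\frac18\log n$. Suppose that $\pi(\gamma)\le n^{-1/2}$, that $\Lambda\le\log^2n$, and that positive numbers $v_l$, for $0\le l<\Lambda$, satisfy*
$$\sum_{l<\Lambda}2^lk_l\,\pi(v_l)\le\frac1{250},\qquad\sum_{l<\Lambda}\frac{4^lk_l\gamma^2}{v_l^2}\le\frac1{250}. \tag{B.5}$$
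*Then there is a finitely supported $\mathcal D$ in $l_2$ with $p\ge\pi$, with a single positive point $x^+$ of norm $\gamma$, and with all norms at most $\max(\gamma,v_0,\dots,v_{\Lambda-1})$, for which the following holds. With probability at least $1-2n^{-1/20}$, some $f\in\mathcal F$ satisfies*
$$\max_jf(x_j^-)\le\frac\gamma{16},\qquad f(x^+)=\frac\gamma{10},\qquad M(f)\ge\frac\gamma8. \tag{B.6}$$

*Proof.* We may assume $\log n\ge8$, so that $k_l\ge1$ for $l<\Lambda$. Let
$$I=\lceil n^{1/4}\rceil,\qquad N_l=\lceil48\cdot2^lk_l\rceil\le49\cdot2^lk_l.$$
Choose orthonormal vectors $e_+$, $e_i$ for $1\le i\le I$, and $e_{lt}$ for $l<\Lambda$ and $1\le t\le N_l$. Let $\bar e_l=N_l^{-1}\sum_te_{lt}$, and set $x^+=\gamma e_+$. The negatives are the following labeled points; masses add when points coincide.

| Point | Mass |
|---|---|
| $a_i=(\gamma/4)e_i$ | $\pi(u_\Lambda)$ |
| $z_{lt}=v_l(e_{lt}-\bar e_l)$ | $\pi(v_l)$ |
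| $y_{ilt}=(1-2^{-l})a_i+2^{-l}z_{lt}$ | $2\pi(u_l)/N_l$ |
| $0$ | the remainder |

The points $a_i$ and $y_{ilt}$ have total mass at most $I(2\Lambda+1)n^{-1/2}\le1/4$ for large $n$. By (B.5), the points $z_{lt}$ have total mass at most $49/250$. So the origin has mass at least $1/2$.

*The tail profile.* Fix $f\in\mathcal F$ and $u>0$. We show that $\{f\ge M(f)-u\}$ has mass at least $\pi(u)$. If $M(f)\le u$, this set contains the origin, which suffices. Otherwise $M(f)>u$ is attained at some $z_{lt}$ or some $a_i$.

If it is attained at $z_{lt}$, then $u<v_l$, and that point has enough mass. If it is attained at $a_i$, then $u<\gamma/4$. When $u\le u_\Lambda$, the point $a_i$ has enough mass.

In the remaining case, $u_{l+1}<u\le u_l$ for some $l<\Lambda$. Since $\sum_tz_{lt}=0$, the nonnegative numbers $M(f)-f(y_{ilt})$ have average $2^{-l}f(a_i)\le u_{l+1}/2$ over $t$. At least half of them are at most $u_{l+1}$. The corresponding points have total mass at least $\pi(u_l)\ge\pi(u)$.

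*The sample.* Each $a_i$ is missed with probability
$$(1-\pi(u_\Lambda))^n\ge4^{-k_\Lambda}\ge n^{-1/5}.$$
These events are pairwise negatively correlated. So the number of missed $a_i$ has mean at least $n^{1/20}$ and variance at most its mean. By Chebyshev's inequality, some $a_i$ is missed except with probability $n^{-1/20}$.

For fixed $i$ and $l$, the number of draws labeled $y_{ilt}$ for some $t$ has mean $2k_l$. By (F4), it exceeds $24k_l$ with probability at most $2^{-24k_l}\le n^{-2}$. There are at most $n$ pairs $(i,l)$. Thus, with probability at least $1-2n^{-1/20}$, some $a_i$ is missed and none of these counts exceeds $24k_l$.

*The function.* On this event, fix a missed $a_i$, and let $B_l$ be the set of $t$ for which $y_{ilt}$ was drawn. Define
$$f=\frac{e_i}2+\frac{e_+}{10}-\sum_{l<\Lambda}\frac{2^l\gamma}{8v_l}\sum_{t\in B_l}e_{lt}.$$
Since $|B_l|\le24k_l$, (B.5) gives $\|f\|\le1$. Also $f(a_i)=\gamma/8$ and $f(x^+)=\gamma/10$. As $|B_l|/N_l\le2^{-l-1}$,
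$$f(z_{lt})=\frac{2^l\gamma}8\Big(\frac{|B_l|}{N_l}-\mathbf 1_{(t\in B_l)}\Big)\le\frac\gamma{16}-\frac{2^l\gamma}8\mathbf 1_{(t\in B_l)}.$$
Every sampled $y_{ilt}$ therefore scores at most $\gamma/8+\gamma/16-\gamma/8=\gamma/16$. For $i'\ne i$, we have $f(a_{i'})=0$ and $f(y_{i'lt})\le\gamma/16$. This proves (B.6). □

Because $\frac1{10}-\frac1{16}>\frac1{32}$, (B.6) implies $R_\infty(f;\mathcal D)=1$ and $R_\infty^{\gamma/32}(f;S)=0$.

*Proof of Theorem 5.1.* For (a), choose $u,v$ that attain (5.7) within a factor of 2, and let $K_\pi\ge\log4$ be the expression in parentheses there. Then $np(u)\ge C'K_\pi/2$. By Lemma A.1 and $p\ge\pi$, we have $Q(u,\gamma)+\log(2/p(u))\le4K_\pi$. Proposition A.5 now gives $\mathbf P[\Delta>200\gamma]\le1/100$ for large $C'$.

For (b), take $C'\ge1002$. We verify the hypotheses of Lemma B.1. Setting $u=v=\gamma$ in (5.7) gives $n^*(\gamma;\pi)\le3/\pi(\gamma)^2$, so $\pi(\gamma)\le n^{-1/2}$.

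For $l<\Lambda$, we have $k_l\ge1$, and hence $\log(2/\pi(u_l))\le\log(2n)\le2k_l\log n$. Setting $u=u_l$ in (5.7) gives
$$\frac{2^{-l}}{\pi(v)}+\frac{4^{-l}v^2}{\gamma^2}\ge1000\,k_l\log n\qquad\text{for all }v>0. \tag{B.7}$$
At $v=u_l$ the second term is at most 1, so $2^{-l}\ge\pi(u_l)\ge1/n$. Thus $\Lambda$ is finite, and $\Lambda\le1+\log_2n\le2\log n$.

Choose $v_l$ so that the second term in (B.7) equals $500k_l\log n$. The first term is then at least as large. Each summand in (B.5) is therefore at most $1/(500\log n)$, and Lemma B.1 applies. □

## C Proof of Theorem 6.1

Define
$$v(u,\gamma)=(\gamma^3/u)^{\frac1{\alpha+2}},\qquad G(u,\gamma)=u^{\frac{2\alpha+2}{\alpha+2}}\gamma^{-\frac{4\alpha+2}{\alpha+2}}.$$
At $v=v(u,\gamma)$, both $u/(\gamma v^\alpha)$ and $u^2v^2/\gamma^4$ equal $G(u,\gamma)$.

Write $r=r_\alpha(n)$. Let $\bar u=r$ if $\alpha\ge\sqrt2$, and $\bar u=(\log n/n)^{1/\alpha}$ otherwise. Substituting (6.8) shows that, for large $n$,
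$$n^{-1/\alpha}\le\bar u\le r,\qquad G(\bar u,r)=n\bar u^\alpha\ge\log n,\qquad r^\alpha=o(n^{-1/2}). \tag{C.8}$$
The last relation implies that $v(u,\gamma)\le1$ for large $n$, whenever $\gamma=O(r)$ and $u\ge n^{-1/\alpha}$.

*Part (a).* Take $u=L\bar u$ and $\gamma=Lr$ for a constant $L\ge1$. Then $G(u,\gamma)\le G(\bar u,r)$. Lemma A.1 and (C.8) give, for large $n$,
$$Q(u,\gamma)\le\frac8a\,n\bar u^\alpha,\qquad\log\frac2{p(u)}\le\log\frac{2n}a\le2n\bar u^\alpha,\qquad np(u)\ge aL^\alpha n\bar u^\alpha.$$
For large enough $L$, Proposition A.5 yields
$$\mathbf P[\Delta>200Lr]\le n^{-1-1/\alpha}. \tag{C.9}$$
This proves (a) with $C_{\alpha,a}=400L$.

*Part (b).* We apply Lemma B.1 with $\pi(u)=a\min(u,1)^\alpha$, $\gamma=\eta r$ and $v_l=v(u_l,\gamma)$, where $0<\eta\le1$. By (C.8), $\pi(\gamma)\le n^{-1/2}$. For $l<\Lambda$ we have $k_l\ge1$, so $u_l\ge n^{-1/\alpha}$. Hence $\Lambda=O(\log n)$ and $v_l\le1$.

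The $l$th summand of each sum in (B.5) is at most
$$\frac{k_l}{G(u_l,\gamma)}=a\,\eta^{\frac{4\alpha+2}{\alpha+2}}\Big(\frac{u_l}{\bar u}\Big)^{\frac{\alpha^2-2}{\alpha+2}}.$$
If $\alpha>\sqrt2$, the last exponent is positive and $u_l/\bar u\le2^{-l}$. If $\alpha<\sqrt2$, it is negative, and $k_l>\frac18\log n$ gives $u_l/\bar u\ge8^{-1/\alpha}$. In either case, the last factors form a geometric progression whose sum is bounded in terms of $\alpha$. A small constant $\eta$ therefore ensures (B.5).

If $\alpha=\sqrt2$, each sum is at most $a\Lambda\eta^2$. It then suffices to take $\eta$ to be a small multiple of $1/\sqrt{\log n}$.

In all cases, Lemma B.1 gives a distribution in $\mathcal P_{\alpha,a}$ that satisfies (b) at margin $\eta r/32$.

*Part (c).* Put $t=1+\max_jf(x_j^-)$. The hinge loss is monotone and 1-Lipschitz, so
$$R_\infty^{\mathrm H}(f;\mathcal D)-R_\infty^{\mathrm H}(f;S)\le\Delta+\Big(\mathbf E_{x^+}(t-f(x^+))_+-\frac1m\sum_{i=1}^m(t-f(x_i^+))_+\Big).$$
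As a function of $t$, the expression in parentheses is constant on $(-\infty,-1]$ and on $[1,\infty)$. By (F2), its supremum over $f$ and $t$ has mean at most $4/\sqrt m$. Since $\Delta\le2$, (C.9) gives $\mathbf E\Delta=O(r)$. This proves the upper bound.

For the lower bound, note that the supremum in (c) is always nonnegative, because $0\in\mathcal F$. For the distribution from part (b), the function in (B.6) has hinge gap at least $\eta r/16$. So the expectation is $\Omega(\eta r)$.

Separately, place all negatives at the origin, and let the positives be $\pm e$ with equal probability, for a unit vector $e$. This distribution lies in $\mathcal P_{\alpha,a}$. The supremum is then the absolute value of an average of $m$ random signs, whose mean is $\Omega(m^{-1/2})$. The larger of the two lower bounds is at least half their sum, which proves (c). □

## References

[1] S. Agarwal. The Infinite Push: A new support vector ranking algorithm that directly optimizes accuracy at the absolute top of the list. In *Proceedings of the SIAM International Conference on Data Mining*, 2011.

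[2] P. L. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*. MIT Press, 1999.

[3] A. Blum, S. Har-Peled, and B. Raichel. Sparse approximation via generating point sets. In *Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms*, 2016.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] V.-E. Brunel. Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli*, 25(3):1770–1793, 2019.

[6] L. Dümbgen and G. Walther. Rates of convergence for random approximations of convex sets. *Advances in Applied Probability*, 28:384–393, 1996.

[7] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.

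[8] A. Grothendieck. Sur certains sous-espaces vectoriels de $L^p$. *Canadian Journal of Mathematics*, 6:158–160, 1954.

[9] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151, 1987.

[10] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[11] N. Li, R. Jin, and Z.-H. Zhou. Top rank optimization in linear time. In *Advances in Neural Information Processing Systems 27*, 2014.

[12] S. Mendelson. Geometric parameters of kernel machines. In *Proceedings of the 15th Conference on Computational Learning Theory*, 2002.

[13] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[14] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete and Computational Geometry*, 61(3):686–693, 2019.

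[15] C. Rudin. The P-norm push: A simple convex ranking algorithm that concentrates at the top of the list. *Journal of Machine Learning Research*, 10:2233–2271, 2009.
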